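# On the Label-Switching Time of Overparametrized Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sampler for a Bayesian neural network is often assumed to stay in one of many permutation-equivalent modes. We determine for how long this is true. Consider Langevin dynamics on the posterior of a one-hidden-layer ReLU network with $p\ge3$ Gaussian inputs, a Gaussian prior and $n$ observations. At the minimal width, the neurons keep their labels for a time exponential in $n$. With any fixed positive number of surplus neurons, this time has exact order $n^{(2p-5)/6}$. On that scale the dynamics reduces to a finite Markov chain on neuron assignments, while predictions equilibrate in time of order one. The barrier between assignments is entropic, and split neurons are its transition states. For ReLU networks of any depth, we further show that the states separated by Langevin dynamics beyond polynomial time are exactly the connected components of the set of weights representing the true function.

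## 1 Introduction

Many weight vectors of a neural network represent the same function, so the posterior retains uncertainty in weight space however large the sample is. A practitioner sees only the part of this uncertainty that the sampler visits. The meaning of weight-space variances and convergence diagnostics therefore depends on when a chain moves between equivalent representations.

Rügamer (2026, Section 4) studies this question for one-hidden-layer ReLU networks and argues that a single chain keeps both its permutation chamber and its assignment of neurons. That argument assumes that every update is a permutation-equivariant Lipschitz map. Langevin noise is equivariant only in distribution, and the paper leaves the effect of stochastic transitions open. We find the time scale of these transitions in the same model, for the ordinary posterior and noisy data.

**Why Barrier Heights Fail.** Classical metastability theory reads transition times off the height of a saddle. One surplus neuron, however, joins all permutations of a network by paths along which the function does not change (Şimşek et al., 2021). There is then no likelihood barrier, and the time depends on how narrow these paths are. Their width is not described by a Hessian, because the ReLU loss grows cubically in the relevant directions.

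**Our Contributions.** For fixed architecture and $n\to\infty$, we

- prove that label switching and warm-start mixing take time of exact order $n^{(2p-5)/6}$ at every width above the minimal one, with no logarithmic loss;
- reduce the dynamics, uniformly over all diverging times, to a finite Markov chain on assignments;
- show that predictions mix in time $O(1)$, and quantify the weight uncertainty that a shorter run misses;
- prove, for any depth and any realizable target, that mode connectivity is equivalent to communication in polynomial time.

## 2 Related Work and Background

Kobialka et al. (2026) and Rügamer (2026) derive a Dirichlet law for the posterior conditioned on a thin tube around configurations in which true neurons are split among several copies. Sommer et al. (2024) study sampling and mode connectivity empirically. Existing guarantees that width helps sampling concern very wide networks. Hron et al. (2022) let the width diverge at fixed data. Tiwary et al. (2026) obtain a log-Sobolev constant close to that of the prior for smooth two-layer classifiers of width $\gg n^2$. Our width does not grow with $n$. The large-sample mixing bounds of Belloni and Chernozhukov (2009) require an asymptotically normal posterior.

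Holley et al. (1989) determine low-temperature spectral gaps up to polynomial factors, and Bovier et al. (2004) prove the Eyring–Kramers formula. Wang and Zhu (2026) extend that formula to singular wells of an analytic potential separated by a nondegenerate saddle. Larsson (2026) derives a candidate limiting evolution along the zero set of an analytic potential. Our potential is random and nonsmooth, and the polynomial factor is the quantity of interest. Entropic barriers are classical in physics (Zwanzig, 1992), and Di Carlo et al. (2025) observe them between connected minima of neural networks. We are not aware of an earlier sharp crossing time for a neural network posterior.

Our proofs borrow several ideas. Cubic growth of the ReLU loss appears in Zhou et al. (2021) and Xu and Du (2023). Nagayasu and Watanabe (2023) bound the evidence from below by switching off surplus neurons, and Rousseau and Mengersen (2011) show that overfitted mixtures can empty their surplus components. Our determinant bound is a form of strong local nondeterminism (Pitt, 1978). We use weak Poincaré inequalities in the sense of Röckner and Wang (2001), and follow Beltrán and Landim (2010) in describing metastability by a finite chain.

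### 2.1 Background and Instructive Example

The following heuristic explains the exponent. Put $\varepsilon=n^{-1/2}$ and think of the posterior as the prior restricted to functions within $L^2$-distance $\varepsilon$ of the truth.

*Example 1.* Fit one true neuron with two model neurons. The second neuron can be idle, with a free direction and an output weight of order $\varepsilon$. This costs a volume factor $\varepsilon$.

To take over from the first neuron, it must at some point share the true weight. The two neurons may then tilt by an angle $\alpha$ in opposite directions, so that their first-order effects cancel. The remaining error has height $\alpha$ on a wedge of width $\alpha$, and hence norm $\alpha^{3/2}$. Sharing therefore requires $\alpha\lesssim\varepsilon^{2/3}$ and costs a factor $\varepsilon^{2(p-1)/3}$. The ratio of the two volumes is $n^{(2p-5)/6}$.

A proof must exclude all cheaper routes, including clusters of neurons with cancelling weights, and must control the ability of such clusters to fit noise.

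## 3 The Label-Switching Time

**Model Definition.** We observe i.i.d. pairs with $y_i=f^*(x_i)+\xi_i$, where $\xi_i\sim\mathcal N(0,1)$ is independent of $x_i$. The model is

$$f_{\mathbf w}(x)=\sum_{m=1}^M w_{2,m}\,\phi(\mathbf w_{1,m}^\top x)=\sum_{m=1}^M c_m\,\phi(\theta_m^\top x),\qquad \phi(t)=\max(t,0).\tag{1}$$

Here $r_m=|\mathbf w_{1,m}|$ is the scale of neuron $m$, $\theta_m=\mathbf w_{1,m}/r_m$ is its direction, and $c_m=r_mw_{2,m}$ is its effective weight. The prior is $\gamma=\mathcal N(0,\tau^2I_d)$ with fixed $\tau$. We write $\pi_n$ for the posterior and for its density. The Langevin dynamics is

$$dW_t=\nabla\log\pi_n(W_t)\,dt+\sqrt2\,dB_t .$$

Its transition operator $P_t$ is the symmetric Markov semigroup with Dirichlet form $\mathcal E(g)=\int|\nabla g|^2d\pi_n$. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to $\pi_n$, and $O_P$, $o_P$ refer to the data.

**Assumption 1.** We have $p\ge3$, $x\sim\mathcal N(0,I_p)$ and $f^*(x)=\sum_{j=1}^{M^*}c_j^*\phi(\theta_j^{*\top}x)$ with $1\le M^*\le M$. The unit vectors $\theta_j^*$ are pairwise non-collinear, and $\sum_{j\in J}c_j^*\theta_j^*\ne0$ for every nonempty $J\subseteq[M^*]$.

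The last condition holds generically. If it fails for $J$, reversing the directions in $J$ leaves $f^*$ unchanged.

**Assignments.** Let $\mathcal I$ be the set of injections $[M^*]\to[M]$. The assignment $\iota(\mathbf w)\in\mathcal I$ minimizes $\sum_j(|c_{\iota(j)}-c_j^*|^2+|\theta_{\iota(j)}-\theta_j^*|^2)$. It is unique almost everywhere, and by symmetry each cell $\Omega_\iota=\{\mathbf w:\iota(\mathbf w)=\iota\}$ has posterior mass $1/|\mathcal I|$. For a bounded observable $g$, define

$$\bar g(\iota)=\pi_n(g\mid\Omega_\iota),\qquad \Pi g=\bar g\circ\iota .$$

**Scope.** The architecture, the prior and $f^*$ are fixed, and constants may depend on them. All proofs are in Appendix A.

### 3.1 Correctly Specified Model

At the minimal width, the chain equilibrates quickly within its cell and then stays there.

**Proposition 1.** *Let Assumption 1 hold with $M=M^*$. There is $c>0$ such that, for every sequence $t_n\to\infty$,*

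$$\sup_{t_n\le t\le e^{cn}}\ \sup_{|g|\le1}\|P_tg-\Pi g\|_1=o_P(1).$$

### 3.2 Overparametrized Model

For $M>M^*$, set

$$T_n=n^{(2p-5)/6}.$$

We first locate the wells and the passages between them.

**Lemma 1 (informal).** *The posterior concentrates on networks in which one model neuron represents each true neuron and all other effective weights are $O(n^{-1/2})$. Networks with a further neuron of non-negligible effective weight have mass $O_P(1/T_n)$.*

The formal version is Proposition 2 in Appendix A.3. In particular, the ordinary posterior does not spread over the interiors of the splitting manifolds of Rügamer (2026). Split configurations instead carry the transitions in our main result.

**Theorem 1.** *Let Assumption 1 hold with $M>M^*$. There are data-dependent symmetric Markov generators $Q_n$ on $\mathcal I$, invariant under relabelling of the model neurons, with the following properties.*

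*(i) Both $\|Q_n\|$ and the inverse of the spectral gap of $Q_n$ are $O_P(1)$.*

*(ii) For every sequence $t_n\to\infty$, however slow,*

$$\sup_{t\ge t_n}\ \sup_{|g|\le1}\Big\|P_tg-\big(e^{(t/T_n)Q_n}\bar g\big)\circ\iota\Big\|_1=o_P(1).$$

In other words, the chain forgets everything except its assignment in time of order one. The assignment then evolves as an irreducible Markov chain whose nonzero relaxation rates all have exact order $1/T_n$. The exponent depends on the input dimension alone. The first surplus neuron turns an exponential time into a polynomial one, and further neurons change only the constants. For $p=5$, the dimension in the experiments of Rügamer (2026), the time is $n^{5/6}$.

### 3.3 Assignments vs. Connected Components

In deeper networks we do not know the exponent, but we can identify exactly which transitions take polynomial time.

**Assumption 2.** The model is a fully connected ReLU network of any depth and widths with a scalar linear output, and it contains $f^*$. Either $x$ is supported on $[-1,1]^p$ with a density bounded above and away from zero, or the network has no biases and $x\sim\mathcal N(0,I_p)$.

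The set $\mathcal M=\{\mathbf w:f_{\mathbf w}=f^*\text{ a.s.}\}$ is closed and semialgebraic, so it has finitely many connected components $\mathcal M_1,\dots,\mathcal M_k$. Let $V_i$ be the set of weights whose nearest component is $\mathcal M_i$; ties form a null set. Let $\Pi_{\mathcal M}$ be posterior conditional expectation given the partition $(V_i)$.

**Theorem 2.** *Under Assumption 2, for every $A>0$ there are $C,c>0$ such that, with probability at least $1-C/n$,*

$$\sup_{|g|\le1}\|P_tg-\Pi_{\mathcal M}g\|_1\le n^{-A}\qquad\text{for all }t\in[n^C,\exp(n^c)].$$

*If $\mathcal M$ is connected, the bound holds for all $t\ge n^C$.*

No genericity or identifiability condition is needed here.

## 4 Practical Consequences

### 4.1 Predictions and Weights

Call an initial law *$A$-warm* if its density with respect to $\pi_n$ is at most $A$. For instance, a chain that has equilibrated within one assignment is $|\mathcal I|$-warm.

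**Corollary 1.** *In the setting of Theorem 1, fix $A\ge|\mathcal I|$ and $\eta\in(0,1/2)$. Let $t_{\rm mix}$ be the first time at which every $A$-warm start is within total variation $\eta$ of $\pi_n$. Then $t_{\rm mix}/T_n$ and $T_n/t_{\rm mix}$ are $O_P(1)$. The corresponding time for the law of the function $f_{W_t}$ is $O_P(1)$.*

Rügamer (2026) measures epistemic uncertainty by a covariance trace in weight space. We apply this measure to the effective weights, clipped at a fixed level above $\max_j|c_j^*|$.

**Corollary 2.** *In the same setting, let $\widehat{\rm EU}$ be the trace of the empirical covariance of the clipped vector $(c_m)_m$ along a stationary run of length $t_n\to\infty$. In probability,*

$$\widehat{\rm EU}\to\begin{cases}0,& t_n/T_n\to0,\\[2pt] \sum_j c_j^{*2}-\frac1M\big(\sum_jc_j^*\big)^2>0,& t_n/T_n\to\infty.\end{cases}$$

### 4.2 Other Samplers

Momentum does not remove the bottleneck. The next bound covers exact Hamiltonian Monte Carlo and underdamped Langevin dynamics with unit mass, with $t$ the total integration time.

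**Corollary 3.** *In the same setting, let $X_t$ have absolutely continuous paths. Suppose that, given the data, $X_t\sim\pi_n$ and $\mathbb E(|\dot X_t|\mid X_t)\le C$ for all $t$. Then the conditional probability that $\iota(X_t)\ne\iota(X_0)$ is at most $O_P(t/T_n)+o_P(1)$.*

### 4.3 Initialization

Chains are often started from an optimizer. Call a start *near-MAP* if it is uniform on the ball of radius $n^{-2}$ around a possibly data-dependent point $\mathbf w_0$ with $\pi_n(\mathbf w_0)\ge n^{-A}\max\pi_n$, for a fixed $A$.

**Corollary 4.** *Under Assumption 2, with probability tending to one, a chain with a near-MAP start is within total variation $1/n$ of $\pi_n(\cdot\mid V_i)$ at time $n^C$, where $\mathbf w_0\in V_i$. Moreover:*

*(i) If some point of $\mathcal M_i$ has a neuron with zero outgoing weights in every hidden layer, then $\pi_n(\cdot\mid V_i)$ is invariant under all neuron permutations.*

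*(ii) Under Assumption 1 with $M\ge2M^*+2$, the set $\mathcal M$ is connected, so the chain samples the entire posterior.*

## 5 Discussion

Confinement to one assignment holds for Langevin dynamics up to a finite horizon. In the shallow model, that horizon is at least exponential at the minimal width and has order $n^{(2p-5)/6}$ at every larger fixed width.

**Implications.** For run lengths between $1$ and $T_n$, a chain can sample predictions correctly and still miss all the uncertainty between assignments. Disagreement between chains in weight space is expected throughout this window, and the window grows with the amount of data.

**Extensions and Future Work.** We determine the order of $Q_n$ but not its limit law. The sharp rate concerns warm starts. For near-MAP starts the polynomial is unspecified, and arbitrary random initializations are not covered. We also do not treat discretization error or track how constants depend on the width, so moderate samples with wide networks may lie outside the regime described here. The analogue of the exponent $(2p-5)/6$ for deep networks remains open.

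## A Derivations and Proofs

Constants $C,c>0$ do not depend on $n$ and may change between lines. Throughout, $n$ is large and $\varepsilon=n^{-1/2}$. For functions of $x$, $\|\cdot\|$ is the $L^2$ norm under the input law and $\|\cdot\|_\infty$ is the supremum over $[-1,1]^p$. The spectral theorem gives

$$\mathcal E(P_tg)\le\|g\|_2^2/t,\qquad \|g-P_tg\|_2^2\le\langle g,g-P_tg\rangle\le t\,\mathcal E(g).\tag{2}$$

Inequalities involving gradients are proved for smooth $g$ and extend to the form domain by approximation.

### A.1 Likelihood Bounds

This subsection holds under Assumption 2, which includes Assumption 1. Put

$$\Delta=f_{\mathbf w}-f^*,\quad K=\|\Delta\|^2,\quad \bar K=\mathbb E_x\min(\Delta^2,1),\quad \ell=\sum_i\big(\xi_i\Delta(x_i)-\tfrac12\Delta(x_i)^2\big).$$

Then $\pi_n=e^\ell\gamma/Z_n$ with $Z_n=\int e^\ell d\gamma$. We have $K\asymp K_0:=\int_{[-1,1]^p}\Delta^2dx$, by homogeneity in the Gaussian case. On the cube, $\Delta$ is bounded and Lipschitz with constant $C(1+|\mathbf w|)^C$. Hence

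$$\|\Delta\|_\infty\le C(1+|\mathbf w|)^CK^{1/(p+2)},\qquad \bar K\ge cK/(1+\|\Delta\|_\infty^2).\tag{3}$$

Integrating out the noise gives $\mathbb Ee^{b\ell}=(\mathbb E_xe^{b(b-1)\Delta^2/2})^n$. Therefore

$$\mathbb Ee^{\ell}=1,\qquad \mathbb Ee^{\ell/2}\le e^{-cn\bar K},\qquad \mathbb Ee^{-\ell}=\mathbb Ee^{2\ell}\le e^{CnK}\ \text{ if }\|\Delta\|_\infty\le c.\tag{4}$$

For Gaussian inputs, the last bound uses $|\Delta(x)|\le\|\Delta\|_\infty|x|$ and the independence of $|x|$ and $x/|x|$.

**Lemma 2.** *There is $c>0$ with the following property. Suppose that $n\bar K\ge u$ on a set $S$ of weights, and that the functions $f_{\mathbf w}$, $\mathbf w\in S$, are covered by $\mathsf N$ balls of $L^2$-radius $c\sqrt{u/n}$. Then there is an event $E$ with $\mathbb P(E^c)\le2\mathsf Ne^{-cu}$ and $\mathbb E[1_Ee^{\ell(\mathbf w)}]\le2e^{-cu}$ for all $\mathbf w\in S$.*

*Proof.* We use the Birgé–Le Cam tests (Ghosal et al., 2000, Section 7). If a law lies at Hellinger distance $h$ from the truth, some test separates the truth from the Hellinger ball of radius $h/2$ around that law, with both errors at most $e^{-cnh^2}$.

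The squared Hellinger distance between the laws given by $f$ and $f'$ is $2\mathbb E_x(1-e^{-(f-f')^2/8})$. It lies between $c\,\mathbb E_x\min((f-f')^2,1)$ and $\|f-f'\|^2/4$. Choose a point of $S$ in each covering ball that contains one, and let $E$ be the event that all the corresponding test functions are below $1/2$. The claim follows because $\mathbb E[1_Ee^{\ell(\mathbf w)}]$ is the probability of $E$ under $f_{\mathbf w}$. ∎

### A.2 Consequences of Assumption 1

Let $\varrho(\theta,\theta')=\min(|\theta-\theta'|,|\theta+\theta'|)$. For $\delta\le1$, a *$\delta$-bump* is a smooth even function on the sphere, supported in a $\varrho$-ball of radius $\delta$, whose derivatives of order $k\le p+2$ are bounded by $C\delta^{-k}$.

**Lemma 3.** *For each $\delta$-bump $\chi$ there is a function $v$ with $\|v\|\le C\delta^{-3/2}$ and $\mathbb E_x[v(x)|\theta^\top x|]=\chi(\theta)$ for all unit $\theta$. If $\chi$ vanishes near $\theta_0$, then $v$ is orthogonal to every coordinate of $\operatorname{sgn}(\theta_0^\top x)\,x$.*

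*Proof.* The integral operator with kernel $|\theta^\top x|$ on the sphere acts on spherical harmonics of even degree $k$ by multiplication with $\pm C_p\Gamma(\frac{k-1}2)/\Gamma(\frac{k+p+1}2)$ (Groemer, 1996, Section 3.4). These numbers are nonzero and have modulus $\asymp(1+k)^{-(p+2)/2}$. Inverting the operator gives $v$, as a function of $x/|x|$, with

$$\|v\|\le C\|\chi\|_{H^{(p+2)/2}}\le C\delta^{(p-1)/2-(p+2)/2}=C\delta^{-3/2}.$$

The Sobolev bound follows by interpolation between integer orders. For the last claim, differentiate $u\mapsto\mathbb E_x[v(x)|u^\top x|]$ at $u=\theta_0$. ∎

We call pairing with $v$ *testing with $\chi$*. We apply it to

$$\Delta(x)+\Delta(-x)=\sum_mc_m|\theta_m^\top x|-\sum_jc_j^*|\theta_j^{*\top}x|,$$

which has norm at most $2\sqrt K$.

**Leaders.** Let $K\le s^2$ with $s\le s_0$, a small constant. Test with a $[0,1]$-valued bump of radius $C_1s^{2/3}$ centred at $\theta_j^*$ and equal to one there. For large $C_1$, this gives $|\sum_mc_m\chi(\theta_m)-c_j^*|\le|c_j^*|/2$. So some neuron satisfies

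$$|c_m|\ge c_0:=\min_j|c_j^*|/(2M),\qquad \varrho(\theta_m,\theta_j^*)\le C_1s^{2/3}.\tag{5}$$

Among the neurons with $|c_m|\ge c_0$, call the one nearest to $\theta_j^*$ the *leader* $l_j$, breaking ties by index. The leaders are distinct, and we call the other neurons *spare*. The *separation* $\delta(\mathbf w)$ is the least $\varrho$-distance from a spare direction to a true direction or to another spare direction. We cap all such distances at one, and set an empty minimum to one.

For $\theta$ near $\pm\theta_j^*$, let $\tilde\theta=\pm\theta$ be the representative near $\theta_j^*$, and put

$$R_{j,\theta}(x)=|\theta^\top x|-\operatorname{sgn}(\theta_j^{*\top}x)\,\tilde\theta^\top x .$$

This function is supported on a double wedge of angle $O(\varrho(\theta,\theta_j^*))$. For $\theta,\theta'$ within $\varrho$-distance $\rho$ of $\theta_j^*$, it follows that

$$\|R_{j,\theta}\|\le C\rho^{3/2},\qquad \|R_{j,\theta}-R_{j,\theta'}\|\le C\rho^{1/2}|\tilde\theta-\tilde\theta'|.\tag{6}$$

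With $\beta_j=c_{l_j}\tilde\theta_{l_j}-c_j^*\theta_j^*$, we obtain

$$\begin{gathered}\Delta(x)+\Delta(-x)=L(x)+\sum_jc_{l_j}R_{j,\theta_{l_j}}(x),\\ L(x)=\sum_j\operatorname{sgn}(\theta_j^{*\top}x)\beta_j^\top x+\sum_{m\text{ spare}}c_m|\theta_m^\top x|.\end{gathered}\tag{7}$$

Put $D=pM^*+M-M^*$ and $\kappa=(2p-5)/3$, so that $T_n=\varepsilon^{-\kappa}$. For fixed $\zeta>0$, define

$$G_k=\{K\le s_0^2,\ k\text{ is spare},\ |c_k|\ge\zeta\}.$$

On $G_k$, let $\delta'$ be the separation computed without neuron $k$. Let $d_k$ be the distance from $\theta_k$ to the nearest true or other spare direction. Let $G_k^{\rm sp}\subseteq G_k$ be the part on which no true direction attains this nearest distance.

**Lemma 4.** *Let $S=\{|\mathbf w|\le N,\ K\le s^2\}$, where $N\ge1$ and $s\le s_0$, and let $0<\eta\le1$.*

*(i) On $S$, the vectors $\beta_j$ and the spare weights $c_m$ have size at most $CN^2s\,\delta^{-3/2}$. On $S\cap G_k$, we have $d_k\le CN^{4/3}s^{2/3}$.*

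*(ii) $\operatorname{vol}(S\cap\{\delta\le\eta\})\le CN^Cs^D\eta^{1/2}$.*

*(iii) $\operatorname{vol}(S\cap G_k\cap\{\delta'\le\eta\})\le CN^Cs^{D+\kappa}\eta^{1/2}$.*

*(iv) If $N\le s^{-1/8}$ and $s$ is small, then $\operatorname{vol}(S\cap G_k^{\rm sp})\le CN^Cs^{D+\kappa+1/12}$.*

*Proof.* (i) By (5)–(7), $\|L\|\le CN^2s$. Test $L$ with a bump at a spare direction whose support avoids the true and the other spare directions. This gives $|c_m|\le C\delta^{-3/2}\|L\|$, and on $G_k$ it gives $\zeta\le Cd_k^{-3/2}\|L\|$.

The $pM^*$ coordinate functions of $\operatorname{sgn}(\theta_j^{*\top}x)x$ are linearly independent, because crossing the $j$th true hyperplane changes the gradient of their combination by $2\beta_j$. The bound on $\beta_j$ follows.

(ii) Fix the leaders, the signs of their weights, their orientations, and an order of the spare neurons. There are finitely many choices. Let $\delta_m$ be the distance from the spare direction $\theta_m$ to the true directions and the earlier spare directions.

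By Lemma 3, $|\theta_m^\top x|$ has distance at least $c\delta_m^{3/2}$ from the span of the preceding functions in $L$. The Gram determinant of all $D$ functions is therefore at least $c\prod_m\delta_m^3$. For fixed spare directions, the coefficients of $L$ thus lie in an ellipsoid of volume at most $C(N^2s)^D\prod_m\delta_m^{-3/2}$.

Lebesgue measure on the weights of one neuron is $r^{p-2}dc\,dr\,d\theta$. For a leader, $d\beta_j=|c|^{p-1}dc\,d\theta$ with $|c|\ge c_0$. Hence the part of $S$ whose spare directions lie in a set $\Theta$ has volume at most

$$CN^Cs^D\int_\Theta\prod_{m\text{ spare}}\delta_m^{-3/2}\,d\theta_m .\tag{8}$$

Uniformly in the earlier directions,

$$\int_{\delta_m\le\eta}\delta_m^{-3/2}d\theta_m\le C\eta^{p-5/2}\le C\eta^{1/2}.\tag{9}$$

If $\delta\le\eta<1$, then some $\delta_m\le\eta$. Integrating (8) from the last direction to the first proves (ii).

(iii) Order $k$ last, so that $\delta_k=d_k$. By (i) and (9), its integral is at most $CN^Cs^{(2/3)(p-5/2)}=CN^Cs^\kappa$. Integrate the remaining directions as before.

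(iv) By (iii), we may assume $\delta'\ge s^{1/3}$. Then $d_k\le\delta'/4$. Let $\theta_m$ be the spare direction nearest to $\theta_k$, and let $e$ be the unit vector from $\theta_m$ to the nearer of $\pm\theta_k$.

Multiply $e^\top(\theta-\theta_m)/\delta'$ by a cutoff that equals one within $\delta'/4$ of $\theta_m$ and vanishes beyond $\delta'/2$, and extend evenly. The result is a $\delta'$-bump with value $d_k/\delta'$ at $\theta_k$. It vanishes at every other spare direction and near the true ones. Testing $L$ gives

$$d_k\le CN^2s\,(\delta')^{-1/2}\le CN^2s^{5/6}.$$

In (9), this gains a factor $s^{(p-5/2)/6}\le s^{1/12}$ over (iii). ∎

### A.3 Derivation of Lemma 1

Let $B_\iota(H)$ be the set of weights satisfying

- $1/H\le r_m\le H$ for all $m$;
- $|c_{\iota(j)}-c_j^*|\le H\varepsilon$ and $|\theta_{\iota(j)}-\theta_j^*|\le H\varepsilon$ for all $j$;
- $|c_m|\le H\varepsilon$ for all other $m$.

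For fixed $H>1$, this box lies in $\Omega_\iota$, has prior mass $\asymp\varepsilon^D$, and has $K=O(\varepsilon^2)$.

**Proposition 2.** *Under Assumption 1:*

*(i) $Z_n/\varepsilon^D$ and its inverse are $O_P(1)$.*

*(ii) $\lim_{H\to\infty}\liminf_n\mathbb E\,\pi_n\big(\bigcup_\iota B_\iota(H)\big)=1$.*

*(iii) For fixed $s_1,\zeta>0$ and $G=\{K>s_1^2\}\cup\bigcup_kG_k$, we have $\int_G(1+|\mathbf w|^2)\,d\pi_n=O_P(1/T_n)$.*

*Proof.* For $B=B_\iota(2)$, Cauchy–Schwarz gives $Z_n^{-1}\le\gamma(B)^{-2}\int_Be^{-\ell}d\gamma$. By (4), this is $O_P(\varepsilon^{-D})$. From now on, write $\tilde\gamma=(1+|\mathbf w|^2)\gamma$.

*Coarse localization.* Let $S_n=\{|\mathbf w|\le\log n,\ nK\le\log^2n\}$. Outside the ball of radius $\log n$, use $\mathbb Ee^\ell=1$ and the Gaussian tail. On the rest of $S_n^c$, (3) gives $n\bar K\ge c\log^2n$, by considering $K\le n^{-1/2}$ and $K>n^{-1/2}$ separately. Lemma 2 applies there with $\mathsf N\le n^C$. Thus

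$$\int_{S_n^c}e^\ell d\tilde\gamma=O_P(e^{-c\log^2n}).\tag{10}$$

*Removing the logarithms.* Partition $S_n$ into sets $S_{u,N}$, where $u,N\in\{1,2,4,\dots\}$ are the least dyadic numbers with $nK\le u$ and $\max(|\mathbf w|,1/\delta)\le N$. Summing Lemma 4(ii) over dyadic radii against the Gaussian density gives

$$\tilde\gamma(S_{u,N})\le C\varepsilon^Du^CN^{-1/2}.\tag{11}$$

For any fixed $c>0$, the functions $\Delta$ from $S_{u,N}$ are covered by $C(uN)^C$ balls of radius $c\varepsilon$. To see this, treat the odd part of $\Delta$ and the terms of (7) separately:

- The odd part is linear and has norm at most $\sqrt u\,\varepsilon$.
- Once the signs are fixed, $L$ is Lipschitz in the vectors $\beta_j$ and $c_m\theta_m$. These have size at most $C(uN)^C\varepsilon$ by Lemma 4(i).
- By (6), the remainders need a net of mesh $c(uN)^{-C}\varepsilon^{2/3}$ in a cap of radius $C(uN)^C\varepsilon^{2/3}$, and a net of mesh $c(uN)^{-C}$ for the weights.

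Apply Lemma 2 to every piece with $u\ge u_0+C'\log N$, where $C'$ is large and $u_0\ge2$. The intersection $E$ of the resulting events satisfies $\mathbb P(E^c)\le Ce^{-cu_0}$. For every piece,

$$\mathbb E\Big[1_E\int_{S_{u,N}}e^\ell d\tilde\gamma\Big]\le C\varepsilon^Du^CN^{-1/2}\big(1_{\{u<u_0+C'\log N\}}+e^{-cu}\big).\tag{12}$$

After division by $\varepsilon^D$, the right side is independent of $n$ and summable over dyadic $u,N$. Together with (10), this proves (i). It also shows that, with probability close to one, a fixed finite collection of pieces carries almost all posterior mass.

*Proof of (ii).* On such a collection, Lemma 4(i) gives $\beta_j=O(\varepsilon)$ and $c_m=O(\varepsilon)$ for spare $m$. Let $J$ be the set of $j$ whose leader is near $-\theta_j^*$. The odd part of $\Delta$ is then linear with coefficient $-\sum_{j\in J}c_j^*\theta_j^*+O(\varepsilon)$. Its norm is $O(\varepsilon)$, so Assumption 1 forces $J=\varnothing$.

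It remains to bound the scales from below. The subset with some $r_m<1/H$ has prior mass $O(\varepsilon^D/H)$. Since $\mathbb Ee^\ell=1$, its posterior mass is $O_P(1/H)$.

*Proof of (iii).* By (10), only $S_n\cap G_k$ matters. Lemma 4(iv), with $N=\log n$ and $s=\varepsilon\log n$, gives $\tilde\gamma(S_n\cap G_k^{\rm sp})=o(\varepsilon^{D+\kappa})$. This part is negligible because $\mathbb Ee^\ell=1$.

On the rest of $S_n\cap G_k$, repeat the partition with $\delta'$ in place of $\delta$. Lemma 4(iii) gives (11) with $\varepsilon^{D+\kappa}$ in place of $\varepsilon^D$.

The covering bound also persists. With $s=\sqrt u\,\varepsilon$, the direction $\theta_k$ is within $\varrho$-distance $CN^{4/3}s^{2/3}$ of some $\theta_j^*$. In (7), absorb $c_k\tilde\theta_k$ into $\beta_j$ and add $c_kR_{j,\theta_k}$ to the remainders. The new $L$ omits neuron $k$ and has norm at most $CN^4s$. As in Lemma 4(i), its coefficients are at most $CN^4s(\delta')^{-3/2}$, so the same three covering arguments apply.

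Hence (12) holds with $\varepsilon^{D+\kappa}$. Summing and dividing by $Z_n$ proves (iii). ∎

### A.4 Functional Inequalities

**Proposition 3.** *Under Assumption 1, for every $\eta>0$ there is $C_\eta$ such that, for large $n$ and with probability at least $1-\eta$, all $g$ in the form domain with $|g|\le1$ satisfy*

$$\|g-\Pi g\|_1\le\eta+C_\eta\,\mathcal E(g)^{1/4},\tag{13}$$

$$\|g-\pi_n(g)\|_1\le\eta+C_\eta\,(T_n\mathcal E(g))^{1/4}\qquad\text{if }M>M^*.\tag{14}$$

*Proof.* Fix a large $H$, on which constants may now depend. Let $\nu$ be a deterministic measure of bounded mass, supported on $\{|\mathbf w|\le C,\ K\le C\varepsilon^2\}$, with $d\nu/d\gamma\le b\,\varepsilon^{-D}$. By Cauchy–Schwarz, (4) and Proposition 2(i), simultaneously for all $g$,

$$\Big(\int|\nabla g|\,d\nu\Big)^2\le\mathcal E(g)\,b\,\varepsilon^{-D}Z_n\int e^{-\ell}d\nu=O_P(b)\,\mathcal E(g).\tag{15}$$

*Within a box.* Let $\lambda_\iota$ be the uniform law on $B_\iota(H)$ in the coordinates $(c,r,\theta)$. The box is a product of intervals, small caps and spheres, and the map from these coordinates to $\mathbf w$ is uniformly Lipschitz. The $L^1$ Poincaré inequality on the product gives

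$$\int|g-\lambda_\iota(g)|\,d\lambda_\iota\le C\int|\nabla g|\,d\lambda_\iota\le O_P(1)\,\mathcal E(g)^{1/2}.\tag{16}$$

On the box, $d\pi_n/d\lambda_\iota\le C\varepsilon^De^\ell/Z_n$. By (4), this density has $L^2(\lambda_\iota)$ norm $O_P(1)$. Since $|g|\le1$, Cauchy–Schwarz yields

$$\sum_\iota\int_{\Omega_\iota}|g-\lambda_\iota(g)|\,d\pi_n\le2\Big(1-\pi_n\Big(\bigcup_\iota B_\iota(H)\Big)\Big)+O_P(1)\,\mathcal E(g)^{1/4}.\tag{17}$$

The norm $\|g-\Pi g\|_1$ is at most twice the left side. Proposition 2(ii) now gives (13).

*Between boxes.* If $M>M^*$, any two injections are joined by moves that change one value to an unused one. Consider such a move, say from $\iota(j)=1$ to $\iota'(j)=2$. Assume $c_j^*>0$; otherwise negate the two output weights in what follows.

Draw $z$ uniformly from the unit ball of $(\theta_j^*)^\perp$ and $o$ uniformly from the ball of radius $c_j^*\varepsilon/2$ in $\mathbb R^p$. Draw $r_1,r_2$ and all other neurons as under $\lambda_\iota$, all independently. For $\alpha\in[\varepsilon,1-\varepsilon]$, put

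$$v_\alpha=\varepsilon^{2/3}(\alpha(1-\alpha))^{1/3}z,\qquad u_1=(1-\alpha)c_j^*\theta_j^*-v_\alpha+o,\qquad u_2=\alpha c_j^*\theta_j^*+v_\alpha .$$

Setting $c_m=|u_m|$ and $\theta_m=u_m/|u_m|$ for $m=1,2$ defines a random path $\mathbf w_\alpha$ in a bounded set. Let $\bar\alpha=\min(\alpha,1-\alpha)$. Since $|v_\alpha|\le\bar\alpha$, we have $|u_1|\asymp1-\alpha$ and $|u_2|\asymp\alpha$. We need three properties of this path.

First, $K(\mathbf w_\alpha)\le C\varepsilon^2$. Let $u_m^\perp$ be the component of $u_m$ orthogonal to $\theta_j^*$. Then $|u_m^\perp|\le C\varepsilon^{2/3}|u_m|^{1/3}$, and the wedge estimate gives

$$\big\|\phi(u_m^\top x)-1_{\{\theta_j^{*\top}x>0\}}u_m^\top x\big\|\le C|u_m^\perp|^{3/2}|u_m|^{-1/2}\le C\varepsilon .$$

The claim follows because $u_1+u_2=c_j^*\theta_j^*+o$.

Second, differentiating $u_1/(1-\alpha)$ and $u_2/\alpha$ shows that

$$|\partial_\alpha\mathbf w_\alpha|\le C\sigma(\alpha),\qquad \sigma(\alpha):=1+\varepsilon^{-1}(\bar\alpha/\varepsilon)^{-5/3},\qquad \int_\varepsilon^{1-\varepsilon}\sigma\,d\alpha\le C.$$

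Third, the map $(\alpha,z,o)\mapsto(u_1,u_2)$ is injective, with Jacobian $\asymp(\varepsilon^{2/3}\bar\alpha^{1/3})^{p-1}$. Passing to the coordinates $(c_m,\theta_m)$ contributes $(c_1c_2)^{p-1}\asymp\bar\alpha^{p-1}$. The offset $o$ and the other neurons contribute a density $O(\varepsilon^{1-D})$. Hence the measure $\int{\rm Law}(\mathbf w_\alpha)\,d\alpha$ has density at most

$$C\varepsilon^{1-D}(\bar\alpha/\varepsilon)^{2(p-1)/3}\tag{18}$$

with respect to $\gamma$.

Let $\mu$ and $\mu'$ be the laws of $\mathbf w_\alpha$ for $\alpha$ uniform on $[\varepsilon,2\varepsilon]$ and on $[1-2\varepsilon,1-\varepsilon]$, respectively. For large $H$, they are supported in $B_\iota(H)$ and $B_{\iota'}(H)$. By (18), $\mu\le C\lambda_\iota$ and $\mu'\le C\lambda_{\iota'}$. Integration along the paths gives

$$|\mu(g)-\mu'(g)|\le C\int|\nabla g|\,d\nu,\qquad \nu=\int\sigma(\alpha)\,{\rm Law}(\mathbf w_\alpha)\,d\alpha .$$

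The measure $\nu$ has bounded mass. Since $1\le\bar\alpha/\varepsilon\le1/\varepsilon$, (18) gives

$$\varepsilon^D\frac{d\nu}{d\gamma}\le C\Big[\varepsilon(\bar\alpha/\varepsilon)^{(2p-2)/3}+(\bar\alpha/\varepsilon)^{(2p-7)/3}\Big]\le C\varepsilon^{-(2p-5)/3}=CT_n .$$

By (15) and (16), $|\lambda_\iota(g)-\lambda_{\iota'}(g)|\le O_P(1)(T_n\mathcal E(g))^{1/2}$. Chaining the moves and using (17) proves (14) when $T_n\mathcal E(g)\le1$. Otherwise (14) is trivial. ∎

The next lemma shows that no route is faster.

**Lemma 5.** *There are smooth functions $g_\iota$ with values in $[0,1]$ such that $\|g_\iota-1_{\Omega_\iota}\|_2=o_P(1)$ and*

$$\int\big(|\nabla g_\iota|+|\nabla g_\iota|^2\big)\,d\pi_n=\begin{cases}O_P(1/T_n),&M>M^*,\\ O_P(e^{-cn}),&M=M^*.\end{cases}$$

*Proof.* Fix $\rho>0$, small compared with all $|c_j^*|$ and with the $\varrho$-distances between true directions. Let $\psi_j(c,\theta)$ be a smooth cutoff that equals one when $|c-c_j^*|+|\theta-\theta_j^*|\le\rho$ and zero when this sum is at least $2\rho$. Put

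$$g_\iota=\prod_j\psi_j(c_{\iota(j)},\theta_{\iota(j)}).$$

On all the boxes, $g_\iota=1_{\Omega_\iota}$ for large $n$, so Proposition 2(ii) gives the first claim. Moreover $|\nabla g_\iota|\le C|\mathbf w|$, because $1/r_m=|w_{2,m}|/|c_m|$ and the relevant $|c_m|$ are bounded below on the support.

Let $\zeta=\rho/(4M)$, let $s_1$ be small, and take $\mathbf w\in\operatorname{supp}g_\iota\setminus G$. Neuron $\iota(j)$ has $|c_{\iota(j)}|>\zeta$, so it is a leader. Its direction forces it to be the leader of $j$, with $|\theta_{\iota(j)}-\theta_j^*|\le C_1s_1^{2/3}$. Testing with a fixed bump that equals one near $\theta_j^*$ gives $|c_{\iota(j)}-c_j^*|\le M\zeta+Cs_1$. Thus $g_\iota=1$ near $\mathbf w$. The gradient therefore vanishes outside $G$, and Proposition 2(iii) settles the case $M>M^*$.

If $M=M^*$, then $G=\{K>s_1^2\}$, and all effective weights are bounded on $\operatorname{supp}g_\iota$. On the intersection of these sets, $\bar K\ge c$ and the function class is totally bounded. Apply Lemma 2 with $u=cn$, and then Proposition 2(i). ∎

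### A.5 Proof of Proposition 1 and Theorem 1

By (2) and (13),

$$a_n:=\sup_{t\ge t_n}\sup_{|g|\le1}\|(I-\Pi)P_tg\|_1=o_P(1).$$

Both $P_t$ and $\Pi$ are self-adjoint, so by duality the same bound holds for $P_t(I-\Pi)$. View $A_t=\Pi P_t\Pi$ as a symmetric stochastic matrix on $\mathcal I$. For $t\ge t_n$, $t'\ge0$ and $|g|\le1$, we obtain

$$\|P_tg-(A_t\bar g)\circ\iota\|_1\le2a_n,\qquad \|A_{t+t'}-A_{t'}A_t\|\le Ca_n.\tag{19}$$

Apply (2) to linear combinations of the $g_\iota$. Since $I-A_t$ is positive semidefinite, this gives

$$\|I-A_t\|\le Ct\max_\iota\mathcal E(g_\iota)+b_n\qquad\text{for all }t\ge0,\tag{20}$$

where $b_n=o_P(1)$. For $M=M^*$, (19), (20) and Lemma 5 prove Proposition 1.

Now let $M>M^*$. We may assume $t_n\le\sqrt{T_n}$. Choose a deterministic $h=h_n\to0$ so slowly that $hT_n\ge t_n$ and $(a_n+b_n)/h^2=o_P(1)$. Define

$$Q_n=(A_{hT_n}-I)/h .$$

This is a symmetric Markov generator that is invariant under relabelling. By (20) and Lemma 5, $\|Q_n\|=O_P(1)$. For integers $k\le h^{-3/2}$, (19) and telescoping give

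$$\|A_{khT_n}-e^{khQ_n}\|\le Cka_n+kh^2\|Q_n\|^2=o_P(1).$$

For $0\le t'\le hT_n$, the spectral theorem gives $0\preceq A_t-A_{t+t'}\preceq I-A_{hT_n}=-hQ_n$. We can therefore interpolate between the grid times:

$$\sup_{s\le h^{-1/2}}\|A_{sT_n}-e^{sQ_n}\|=o_P(1).\tag{21}$$

Let $A_\infty$ be the projection onto constants. By (2) and (14), with probability at least $1-\eta$,

$$\|A_{sT_n}-A_\infty\|\le C(\eta+C_\eta s^{-1/4})\qquad\text{for all }s>0.\tag{22}$$

For each small $\eta$, choose a fixed $s$ that makes the right side at most $1/4$. By (21), $\|e^{sQ_n}-A_\infty\|\le1/2$ with probability at least $1-2\eta$. The gap of $Q_n$ is then at least $(\log2)/s$, which proves (i).

By (i) and (22), both $e^{sQ_n}$ and $A_{sT_n}$ are within $o_P(1)$ of $A_\infty$, uniformly for $s\ge h^{-1/2}$. Thus (21) extends to all $s\ge0$, and (19) gives (ii). ∎

### A.6 Proof of Theorem 2

**Geometry.** The function $K_0$ is continuous and semialgebraic. Indeed, activation patterns partition the cube into polytopes whose vertices depend semialgebraically on $\mathbf w$. On each of them, $\Delta$ is polynomial in $(\mathbf w,x)$. There are finitely many combinatorial types, and one can triangulate each type and integrate.

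We use two standard facts (Bochnak et al., 1998, Chapters 2 and 9). A positive semialgebraic function of $R$ exceeds some fixed power $R^{-b}$ for large $R$. A closed semialgebraic set deformation retracts onto its intersection with any sufficiently large closed ball $\mathbb B_R$ about the origin.

Let $\Gamma(\mathbf w)$ be the difference between the two smallest of the numbers $\operatorname{dist}(\mathbf w,\mathcal M_i)$, with $\Gamma=1$ if $\mathcal M$ is connected. For some $b$ and all large $R$:

(a) each $\mathcal M_i\cap\mathbb B_R$ is nonempty and connected;

(b) $K_0+\Gamma\ge2R^{-b}$ on $\mathbb B_R$;

(c) for $s\le R^{-b}$, every component of $\{K_0\le s\}\cap\mathbb B_R$ meets $\mathcal M$.

Statement (a) follows from the retraction, and (b) holds because $K_0+\Gamma$ is continuous, semialgebraic and positive. For (c), the local minimum values of $K_0$ on $\mathbb B_R$ form a countable semialgebraic set, which is therefore finite. Its least positive element, if there is one, is semialgebraic in $R$ and so exceeds $R^{-b}$ for a suitable $b$. The minimum over a component in (c) is a local minimum value, and must thus be zero.

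Define

$$\mathcal D_B=\{|\mathbf w|^2\le B\log n,\ K_0\le B(\log n)/n\}.$$

By (b), $\Gamma\ge(\log n)^{-C}$ on $\mathcal D_B$, so each component of $\mathcal D_B$ lies in a single $V_i$. By (c) and (a), the set $\mathcal D_B\cap V_i$ is connected.

**Likelihood.** With probability at least $1-C/n$, we have $\sum_i\xi_i^2\le2n$ and $\sum_i|x_i|^2\le Cn$. Then $\ell\le n$ everywhere, and $|\nabla\ell|\le Cn(1+|\mathbf w|)^C$ almost everywhere. Apply Markov's inequality and (4) on nets of inverse polynomial mesh, and interpolate. With probability at least $1-C/n$,

$$\begin{aligned}\ell&\le C\log n-cn\bar K&&\text{on }\{|\mathbf w|\le n\},\\ \ell&\ge-C\log n-CnK&&\text{on }\{|\mathbf w|\le\log n,\ K\le n^{-1/2}\}.\end{aligned}\tag{23}$$

We work on this event. The potential $U=|\mathbf w|^2/(2\tau^2)-\ell$ is bounded on a ball of radius $n^{-2}$ about a fixed point of $\mathcal M$. Together with (23), this gives

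$$n^{-C}\le\int e^{-U}\le n^C,\qquad \int e^{-U/2}\le n^C,\qquad n^{-C}\le\max\pi_n\le n^C.$$

In particular, $\pi_n(U>a\log n)\le n^{C-a/2}$.

On $\{U\le a\log n\}$, both $|\mathbf w|^2$ and $n\bar K$ are $O(\log n)$. By (3), $nK$ is then at most a power of $\log n$. Hence $\|\Delta\|_\infty=o(1)$, and a second use of (3) gives $nK=O(\log n)$. Consequently, for every $A$ there is $B$ such that

$$\pi_n(\mathcal D_B^c)\le n^{-A-1},\qquad\{\mathbf w:\pi_n(\mathbf w)\ge n^{-A}\}\subseteq\mathcal D_B.\tag{24}$$

By (23) and the gradient bound, the density is at least $n^{-C}$ within distance $2n^{-2}$ of $\mathcal D_B$, where $C$ now depends on $B$.

**Mixing within a component.** We use a chaining argument as in Holley et al. (1989). Cover $\mathcal D_B\cap V_i$ by at most $n^C$ open balls of radius $n^{-2}$ centred in it. Their intersection graph is connected, and the doubles of two intersecting balls share a ball of radius $n^{-2}$.

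Apply the Poincaré inequality in each doubled ball and compare the means along the graph. Using the two-sided density bounds and (24), we get

$$\|g-\Pi_{\mathcal M}g\|_1\le Cn^{-A-1}+n^C\mathcal E(g)^{1/2}\qquad(|g|\le1).$$

By (2) and duality, $\|P_t(I-\Pi_{\mathcal M})g\|_1\le n^{-A}/2$ once $t$ exceeds a fixed power of $n$. This finishes the proof if $\mathcal M$ is connected.

**Confinement to a component.** Let $R=n^{c_1}$ with $c_1>0$ small. On $\{\Gamma\le1/n\}\cap\mathbb B_R$, (b) and (3) give $\bar K\ge n^{-1/2}$. By (23) and the Gaussian tail outside $\mathbb B_R$, there is $c>0$ with $\pi_n(\Gamma\le1/n)\le\exp(-3n^c)$. The function

$$F_i(\mathbf w)=\min\big\{1,\ n\big(\operatorname{dist}(\mathbf w,\mathcal M\setminus\mathcal M_i)-\operatorname{dist}(\mathbf w,\mathcal M_i)\big)_+\big\}$$

is $2n$-Lipschitz. Outside $\{\Gamma\le1/n\}$, it is locally constant and equals $1_{V_i}$. By (2), for $t\le\exp(n^c)$,

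$$\|P_t1_{V_i}-1_{V_i}\|_1\le2e^{-3n^c}+2ne^{-n^c}.$$

The identity $P_tg-\Pi_{\mathcal M}g=P_t(I-\Pi_{\mathcal M})g+(P_t-I)\Pi_{\mathcal M}g$ completes the proof. ∎

### A.7 Proofs of the Corollaries

For an $A$-warm start $\mu$ and any functions $g,g'$, we have

$$|\mu(P_tg)-\mu(g')|\le A\|P_tg-g'\|_1.\tag{25}$$

**Corollary 1.** The upper bound follows from (25) and Theorem 1. For the lower bound, start from $\pi_n(\cdot\mid\Omega_\iota)$. By (20), the chain lies in $\Omega_\iota$ at time $t$ with probability at least $1-O_P(t/T_n)-o_P(1)$, whereas $\pi_n(\Omega_\iota)\le1/2$.

If $g$ depends only on $f_{\mathbf w}$, it is permutation invariant, so $\bar g$ is constant. Theorem 1(ii) then gives convergence along every sequence $t_n\to\infty$. This means that the corresponding mixing time is $O_P(1)$. ∎

**Corollary 2.** Let $\hat g=t_n^{-1}\int_0^{t_n}g(W_t)\,dt$. Expand second moments using $\mathbb E[g(W_t)g'(W_{t+u})]=\langle g,P_ug'\rangle$, and apply Theorem 1. If $t_n/T_n\to0$, this gives $\hat g-\Pi g(W_0)\to0$ in probability. If $t_n/T_n\to\infty$, it gives $\hat g-\pi_n(g)\to0$.

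Take $g$ to be the clipped $c_m$ and its square. By Proposition 2(ii), conditionally on $\Omega_\iota$, the weight $c_m$ tends to $c_j^*$ if $m=\iota(j)$ and to zero if $m$ is unused. Since $\iota$ is uniform, both limits follow. The second is positive by Cauchy–Schwarz and $M>M^*$. ∎

**Corollary 3.** Given the data, $\mathbb E|g_\iota(X_t)-g_\iota(X_0)|\le Ct\int|\nabla g_\iota|\,d\pi_n$. Apply Lemma 5 and sum over $\iota$. ∎

**Corollary 4.** By (24), $\mathbf w_0\in\mathcal D_B$ for some fixed $B$. The lower bound on $\Gamma$ places the starting ball inside one $V_i$. The density bound makes the start $n^{A'}$-warm for some fixed $A'$. Now apply Theorem 2 with exponent $A'+1$, together with (25).

(i) Move the incoming weights and bias of an unused neuron to those of any other neuron in its layer. Transfer the outgoing weights linearly, and then move the freed neuron to the original position of the unused one. This path stays in $\mathcal M$ and transposes the two neurons. Such transpositions generate all permutations, so $\mathcal M_i$, and hence $V_i$, is invariant.

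(ii) Starting from $\mathbf w\in\mathcal M$, set the output weight of every neuron with $c_m=0$ to zero. Normalize the other scales and merge neurons of equal direction. Each step follows a path in $\mathcal M$.

By Lemma 3, the effective weights on a line sum to $c_j^*$ for the $j$th true line and to zero for any other line. The active neurons off the true lines therefore form antipodal pairs. After rescaling, each pair computes $\phi(v^\top x)-\phi(-v^\top x)=v^\top x$. Moving these vectors $v$ while keeping their sum fixed reduces them to one pair. If there is no pair, form one with $v=0$ from two unused neurons.

Since $M\ge2M^*+2$, we can now place a neuron at each of $\pm\theta_j^*$, with zero weight where necessary. Transfer all weight from $-\theta_j^*$ to $\theta_j^*$. This changes the function by a linear term, which the pair absorbs. At the end $v=0$, so we reach a labelled copy of the true network padded with unused neurons. By (i), all such copies lie in one component. ∎
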